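\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\title{The cost of testing the prefix assumption:\\ what balanced, fixed and sequential designs can detect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent's time-horizon curve describes a within-task hazard only if lengthening a task leaves its early steps as hard as before. \citet{zhao} gave an exact paired test of this prefix assumption at one prespecified checkpoint, for runs that are independent across lengths, and showed that paired data identify the mean squared change $V$ in an instance's success probability. We determine how many runs are needed to detect $V\ge v$. At level $\alpha$ and power $1-\beta$, the minimax expected number is asymptotically
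\[
\sqrt{\frac{2}{\pi e}}\;(1-\alpha)\log\frac{1-\alpha}{\beta}\;\frac{\log(1/v)}{v}\qquad(v\downarrow0).
\]
For designs fixed in advance, the factor $\sqrt{2/(\pi e)}$ is replaced by a second $\log(1/v)$. Designs that run every instance equally often, as Zhao's does, need order $v^{-3/2}$ runs. The optimal order is also attained by a test that has finite-sample level, covers all checkpoints at once, allows arbitrary dependence between the two lengths, and does not know $v$. The constant comes from a sharp inequality for Brownian stopping times, whose nearly extremal rules drop an instance at a square-root boundary.
\end{abstract}

\section{Introduction}\label{sec:intro}

\citet{zhao} shows that a survival reading of agent time horizons rests on a \emph{prefix assumption}: the chance of getting the first $j$ steps of a task right must not depend on how many steps follow. Theorem~12 of that paper explains how to test it. Each instance is run $n$ times at each of two lengths, and success is recorded at a checkpoint $j$. A sign-flip test then has finite-sample level, and the data identify $V_j$, the mean squared difference between an instance's two success probabilities.

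The theorem has three limits. The checkpoint must be chosen beforehand. Runs must be independent across the two lengths, which Zhao's experiments, with their shared prefix cache, cannot guarantee. And nothing is said about power. The last point is delicate, because the same $V_j$ can come from a large change in a few instances or a small change in all of them. The first case calls for many instances and the second for many runs of each. We remove the first two restrictions and find the least number of runs that covers every such case, including its leading constant.

\paragraph{Contributions.} All four are parts of Theorem~\ref{thm:main}.
\begin{enumerate}
\item \emph{The minimax number of runs, with its constant} (Sections~\ref{sec:brownian}--\ref{sec:upper}). The lower bound holds for every adaptive choice of instances and lengths. Its core is the inequality
\begin{equation}\label{eq:clean}
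\int_{\R}\PP_x(\tau=\infty)\,\frac{dx}{|x|^3}\ \le\ \sqrt{\frac{\pi e}{2}}\;\E_0\tau
\end{equation}
for stopping times of Brownian motion with drift $x$, in which the constant is best possible.
\item \emph{Fixing the design in advance costs one more logarithm} (Sections~\ref{sec:lower} and~\ref{sec:upper}). Here too we find the leading constant.
\item \emph{Equal replication is polynomially worse} (Section~\ref{sec:setup}), whatever the number of runs per instance and whatever the test.
\item \emph{The whole prefix assumption is testable without independence across lengths} (Section~\ref{sec:ladder}). The test rejects every violation with probability one, after an expected number of runs of the minimax order. The violated checkpoint may differ between instances, and the bound does not depend on the number of steps.
\end{enumerate}

\paragraph{Related work.} The closest results concern the search for a biased coin in an infinite supply. \citet{malloy} and \citet{ck} study it when the two kinds of coin are known, and the former exhibit a logarithmic gap between adaptive and non-adaptive search. \citet{jhr} let both the frequency and the bias be unknown. Their adaptive procedure is within logarithmic factors of the cost with known parameters, and they show that equal replication can be polynomially worse. The qualitative advantage of adaptivity is therefore known. We treat a testing problem with an arbitrary law of effects and arbitrary instance-specific baselines, prove that exactly one logarithm is unavoidable, and compute its coefficient. We know of no earlier result that gives this coefficient or \eqref{eq:clean}. For a given common number of trials, \citet{kania} obtain minimax rates for testing binomial random effects.

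Several of our tools are borrowed. Spending equal effort on each scale of effect is Levin's work investment strategy \citep[see][]{goldreich}. Discarding candidates in stages is common in the search literature above. Square-root boundaries go back to \citet{breiman} and \citet{shepp}, and \citet{lerche} proved a Bayes optimality property of such a boundary for a single stream of data. Our proof of \eqref{eq:clean} uses a self-similar supermartingale, the method by which \citet{davis} found sharp moment inequalities for stopped Brownian motion.

\section{Setup, and how many runs a test needs}\label{sec:setup}

Each instance $i$ has two versions, of lengths $c<c'$, whose first $c$ steps have the same content and scoring. Write $P_i(s\mid c)$ and $P_i(s\mid c')$ for the probabilities that a run gets its first $s$ steps right. Each version carries an infinite sequence of runs, revealed in order, and a run reports the step of its first error, if any. Instances, together with their two sequences, are drawn independently from a \emph{population}. We use Zhao's two assumptions.

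\begin{assumption}[A0]
Given the instance, the runs of each version are independent and identically distributed. The dependence between the two sequences is unrestricted.
\end{assumption}

\begin{assumption}[A0$^+$]
A0 holds, and the two sequences are independent given the instance.
\end{assumption}

Fix a checkpoint $j\le c$ and a non-empty set $J\subseteq\{1,\dots,c\}$, and put
\[
\theta_i=P_i(j\mid c)-P_i(j\mid c'),\quad V_j=\E\theta_i^2,\qquad
d_i=\max_{s\in J}|P_i(s\mid c)-P_i(s\mid c')|,\quad V_J=\E d_i^2 .
\]
Then $V_J\ge\max_{s\in J}V_s$. For $J=\{1,\dots,c\}$, the condition $V_J=0$ is Zhao's instance-level prefix assumption $H_{\mathrm{inst}}$ for the two lengths.

\begin{definition}[Designs and their cost]
A \emph{sequential} design repeatedly chooses an instance, old or new, and a version to run, until it stops and accepts or rejects. It may use past outcomes and external randomness. It is \emph{fixed} if all numbers of runs are settled, possibly at random, before any outcome is seen. It is \emph{balanced} if it runs both versions of $N$ instances $n$ times, with $N$ and $n$ non-random.

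A design \emph{detects $v$} if, under A0$^+$, it rejects with probability at most $\alpha$ whenever $V_j=0$ and at least $1-\beta$ whenever $V_j\ge v$. Its \emph{cost} is the supremum over populations of its expected number of runs. The infima of the costs of designs that detect $v$ in the three classes are $B_{\mathrm{seq}}(v)$, $B_{\mathrm{fix}}(v)$ and $B_{\mathrm{bal}}(v)$.
\end{definition}

Throughout, $\alpha,\beta>0$ are fixed with $\alpha+\beta<1$, $\varphi$ is the standard normal density, and
\[
\lambda=\log\frac1v,\qquad \Gamma=(1-\alpha)\log\frac{1-\alpha}{\beta},\qquad \kappa=2\varphi(1)=\sqrt{\frac2{\pi e}}\approx0.484 .
\]

\begin{theorem}[The cost of testing the prefix assumption]\label{thm:main}
The following hold uniformly in $c$, $c'$, $j$ and $J$, with $v\downarrow0$ in parts 1--3.
\begin{enumerate}
\item \emph{Sequential designs.} $B_{\mathrm{seq}}(v)=(1+o(1))\,\kappa\,\Gamma\lambda/v$.
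\item \emph{Fixed designs.} $B_{\mathrm{fix}}(v)=(1+o(1))\,\Gamma\lambda^2/v$.
\item \emph{Balanced designs.} $B_{\mathrm{bal}}(v)\asymp v^{-3/2}$.
\item \emph{All checkpoints, under A0 alone.} There is an open-ended test, depending only on $\alpha$ and $J$, with the following properties under A0. If $V_J=0$, the probability that it ever rejects is at most $\alpha$. If $V_J>0$, it rejects almost surely, and its expected number of runs is at most
\[
C_\alpha\,V_J^{-1}\log(e/V_J),
\]
where $C_\alpha$ depends only on $\alpha$. This order cannot be improved, even under A0$^+$ and with one checkpoint.
\end{enumerate}
\end{theorem}

Table~\ref{tab:main} compares the designs. Part~3 is elementary and is proved in Appendix~\ref{app}. We begin with the test of part~4, because the optimal design uses it.

\begin{table}[ht]
\centering\small
\caption{Runs needed to detect a mean squared change $v$. The first row is the setting of \citet[Theorem~12(3)--(4)]{zhao}.}\label{tab:main}
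\begin{tabular}{@{}llll@{}}
\toprule
Design & Checkpoints & Assumption & Runs, necessary and sufficient\\
\midrule
Balanced & one & A0$^+$ & order $v^{-3/2}$\\
Fixed & one & A0$^+$ & $(1+o(1))\,\Gamma v^{-1}\log^2(1/v)$\\
Sequential & one & A0$^+$ & $(1+o(1))\,\kappa\Gamma v^{-1}\log(1/v)$\\
Sequential, $v$ unknown & all & A0 & order $v^{-1}\log(1/v)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Independence across lengths is not needed}\label{sec:ladder}

Our tests look for a single instance that provably changes, and \emph{flag} it. The evidence for a flag comes from a separate deviation bound for each version, so the joint law of the two versions plays no role.

\begin{lemma}[The ladder]\label{lem:ladder}
Assume A0, and let $\delta\in(0,1]$ and $\eps,a\in(0,\frac12]$. There are a procedure on one instance and a constant $C_\eps$, depending only on $\eps$, such that, given the instance:
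\begin{enumerate}
\item it never uses more than $C_\eps\delta^{-2}\log(1/a)$ runs;
\item if $d_i\le\delta/2$, it flags with probability at most $a$ and uses at most $C_\eps\delta^{-2}$ runs on average;
\item if $d_i\ge\delta$, it flags with probability at least $1-\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $r=1,\dots,\lceil\log_2(1/a)\rceil$ put $m_r=\lceil32\delta^{-2}\log(2^{r+2}/\eps)\rceil$. Let $\hat d_r$ be the empirical version of $d_i$, computed from the first $m_r$ runs of each version. Drop the instance at the first $r$ with $\hat d_r<3\delta/4$, and flag it if there is none. This gives~1.

By the Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart}, the empirical distribution function of $m$ independent draws has uniform error at least $u$ with probability at most $2e^{-2mu^2}$. Taking $u=\delta/8$ and a union bound over the two versions,
\[
\Pr(|\hat d_r-d_i|\ge\delta/4)\le4e^{-m_r\delta^2/32}\le\eps2^{-r}.
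\]
Summing over $r$ gives~3. If $d_i\le\delta/2$, rung $r$ is passed with probability at most $2^{-r}$. So a flag has probability at most $a$, and the mean number of runs is at most $2m_1+2\sum_{r\ge1}2^{-r}m_{r+1}\le C_\eps\delta^{-2}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(4)]
The test proceeds in stages $l=1,2,\dots$. In stage $l$, for each $k=0,\dots,l$, it draws $4^{l-k}$ new instances and applies the ladder with $\delta=2^{-k}$, $\eps=\frac12$ and $a=\alpha16^{-l}$. It rejects after the first stage that contains a flag. If $V_J=0$, the probability of ever flagging is at most $\sum_{l\ge1}\frac43\,4^l\alpha16^{-l}<\alpha$.

Let $V=V_J>0$. If $d_i\ge2^{-l}$, some $k\le l$ has $d_i/2<2^{-k}\le d_i$. So the expected number of flags in stage $l$ is at least
\[
\tfrac12\sum_{k\le l}4^{l-k}\Pr(d_i\ge2^{-k})\ \ge\ \tfrac18\,4^l\,\E[d_i^2;\,d_i\ge2^{-l}]\ \ge\ \tfrac18(4^lV-1).
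\]
Flags are independent, so the stage has none with probability at most $\exp\{(1-4^lV)/8\}$. By Lemma~\ref{lem:ladder} and Markov's inequality, its expected number of runs is at most
\[
C(l+1)4^l+C_\alpha l\,4^l\sum_{k\le l}\Pr(d_i>2^{-k-1})\ \le\ C'_\alpha\,l\,4^l(1+4^lV).
\]
Stages are independent, so the expected total is at most
\[
C'_\alpha\sum_{l\ge1}l\,4^l(1+4^lV)\exp\{(1-4^{l-1}V)/8\}.
\]
The terms grow geometrically while $4^lV\le1$ and decay doubly exponentially afterwards. The sum is therefore $O(V^{-1}\log(e/V))$.
\end{proof}

\section{A square-root boundary is the best way to drop an instance}\label{sec:brownian}

The data from an instance with a small effect resemble a Brownian motion $W$ with drift $x$, whose law we denote by $\PP_x$. A rule that drops the instance at time $\tau$ costs $\E_0\tau$ on unaffected instances and keeps an affected one with probability $\PP_x(\tau=\infty)$. Effects of size $x$ can have frequency proportional to $x^{-2}$, and the weight $dx/|x|$ treats all scales alike. This is why the integral in \eqref{eq:clean} measures the yield of a rule.

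Stopping times may use randomness independent of $W$. For $H>1$ put
\[
\Lambda(t)=e^{xW_t-x^2t/2},\qquad\rho=\inf\{t:\Lambda(t)=H\},\qquad Q_\tau(x,H)=H\,\PP_0(\rho\le\tau).
\]

\begin{proposition}[Yield per unit cost]\label{prop:ineq}
There are numbers $\eps_H\to0$ as $H\to\infty$ such that, for $H\ge e^2$ and every stopping time with $\E_0\tau<\infty$,
\[
\int_{\R}Q_\tau(x,H)\,\frac{dx}{|x|^3}\le\frac{1+\eps_H}{\kappa}\,\E_0\tau .
\]
\end{proposition}

For $x\ne0$, a change of measure gives $Q_\tau(x,H)=\PP_x(\rho\le\tau)\ge\PP_x(\tau=\infty)$. So \eqref{eq:clean} follows on letting $H\to\infty$.

\begin{proof}
By monotone convergence we may take $\tau$ bounded. Define an even function by $w=0$ on $[-1,1]$ and
\[
w(z)=2(z^2-1)\int_1^z\frac{\varphi(1)-y\varphi(y)}{\varphi(y)(y^2-1)^2}\,dy,\qquad z>1 .
\]
The function $y\varphi(y)$ is largest at $y=1$, so the integrand is non-negative and extends smoothly to $y=1$. Hence $w\ge0$, $w$ is $C^1$, and $w'$ is locally Lipschitz. L'H\^opital's rule gives
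\begin{equation}\label{eq:wasym}
w(z)\sim\frac{\kappa}{\varphi(z)|z|^3}\qquad(|z|\to\infty),
\end{equation}
and in particular $\int w\varphi<\infty$.

Let $\mathcal Lw=\frac12w''-\frac12zw'+w$ and $g(z)=z^2-1$, so that $\mathcal Lg=0$. For $z>1$,
\[
2\varphi g\,\mathcal Lw=\{\varphi g^2(w/g)'\}'=2\{\varphi(1)-z\varphi(z)\}'=2\varphi g .
\]
Thus $\mathcal Lw=\ind\{|z|>1\}$ away from $\pm1$. Put $Z_t=W_t/\sqrt t$. Under $\PP_0$, It\^o's formula, which applies because $w'$ is absolutely continuous, gives for $t>0$
\[
d\{t\,w(Z_t)\}=\ind\{|Z_t|>1\}\,dt+\sqrt t\,w'(Z_t)\,dW_t .
\]
Start at $t_0>0$, localise and apply Fatou's lemma to get $\E_0[\tau w(Z_\tau);\tau>t_0]\le t_0\int w\varphi+\E_0\tau$. Letting $t_0\downarrow0$,
\begin{equation}\label{eq:super}
\E_0[\tau\,w(Z_\tau);\,\tau>0]\le\E_0\tau .
\end{equation}

Next, optional stopping gives
\[
Q_\tau(x,H)=\E_0[\Lambda(\tau);\rho\le\tau]\le\E_0[\Lambda(\tau);\Lambda(\tau)\ge\sqrt H]+\sqrt H\,\PP_0(\rho\le\tau),
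\]
that is,
\begin{equation}\label{eq:Q}
(1-H^{-1/2})\,Q_\tau(x,H)\le\E_0[\Lambda(\tau);\Lambda(\tau)\ge\sqrt H].
\end{equation}
The event $\tau=0$ contributes nothing to the right side. On $\tau>0$ write $z=Z_\tau$ and substitute $y=x\sqrt\tau$:
\[
\int_{\R}\Lambda(\tau)\ind\{\Lambda(\tau)\ge\sqrt H\}\frac{dx}{|x|^3}
=\frac{\tau}{\varphi(z)}\int_{\R}\varphi(y-z)\ind\{2yz-y^2\ge\log H\}\frac{dy}{|y|^3}.
\]
The indicator forces $z^2\ge\log H$ and $yz\ge1$. By symmetry take $z>0$. Splitting at $y=z-\sqrt z$ bounds the last integral by $z^3e^{-z/2}+(z-\sqrt z)^{-3}$, which is $(1+o(1))z^{-3}$ as $z\to\infty$. By \eqref{eq:wasym}, the whole expression is at most $(1+\eps'_H)\,\tau w(z)/\kappa$ with $\eps'_H\to0$. Now integrate \eqref{eq:Q} against $|x|^{-3}dx$ and use \eqref{eq:super}.
\end{proof}

Nothing is lost in \eqref{eq:super} while $|Z_t|>1$, which suggests the following rule. For $b>1$ put
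\[
\tau_b=\inf\{t\ge1:|W_t|<b\sqrt t\},\qquad \psi(x)=\PP_x\bigl(|W_t|>b\sqrt t\text{ for all }t\ge1\bigr).
\]

\begin{proposition}[The square-root rule]\label{prop:root}
There is a random variable $\sigma>0$ with $\psi(x)=\Pr(\sigma>x^{-2})$ for $x\ne0$, and
\[
\int_{\R}\psi(x)\frac{dx}{|x|^3}=\E\sigma=\frac1{b^2-1},\qquad
\frac{\E_0\tau_b}{\E\sigma}\le\kappa_b:=b^2-1+2b\varphi(b).
\]
Since $\kappa_b\to\kappa$ as $b\downarrow1$, the constant in \eqref{eq:clean} is best possible.
\end{proposition}

\begin{proof}
Under $\PP_x$, the inverted path $s\mapsto sW_{1/s}$ is a driftless Brownian motion started at $x$. The event defining $\psi$ says that its modulus exceeds $b\sqrt s$ on $(0,1]$. Let $\sigma$ be the first time that a Brownian motion $Y$ started at $1$ has $|Y_s|=b\sqrt s$. Scaling gives $\psi(x)=\Pr(x^2\sigma>1)$, and the substitution $s=x^{-2}$ shows that the integral is $\E\sigma$.

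The martingale $Y_s^2-s$ starts at $1$ and is at least $(b^2-1)s$ up to time $\sigma$. Hence $(b^2-1)\E\sigma\le1$. Wald's identity now applies and gives $1+\E\sigma=\E Y_\sigma^2=b^2\E\sigma$.

On $|W_1|>b$, the same martingale argument started at time $1$ gives $(b^2-1)\E_0[\tau_b\mid W_1]\le W_1^2-1$. On $|W_1|<b$ we have $\tau_b=1$. Since $\E_0[W_1^2-1;|W_1|>b]=2b\varphi(b)$, it follows that $\E_0\tau_b\le1+2b\varphi(b)/(b^2-1)$.
\end{proof}

\section{What no design can detect}\label{sec:lower}

Call an instance \emph{simple with effect $\theta$} if each run either fails at step~1 or makes no error, and succeeds with probability $(1+\theta)/2$ at length $c$ and $(1-\theta)/2$ at length $c'$, under A0$^+$. Score a run $+1$ if it is a success at $c$ or a failure at $c'$, and $-1$ otherwise. Whichever versions are run, the scores are independent signs with mean $\theta$, and they carry all the data. For populations of simple instances, $V_J=V_j$.

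Let $\PP_0$ refer to the population of simple instances with effect $0$. For $x\ne0$, the \emph{alternative $x$} gives an instance effect $\tanh x$ with probability $\omega=v/\tanh^2x$, and effect $0$ otherwise. It has $V_j=v$.

We generate the scores of instance $i$ from a Brownian motion $W_i$, with drift $0$ or $x$, as the signs of its successive displacements of size one. These are independent with mean $0$ or $\tanh x$, as required. Let $\tau_i$ be the Brownian time that a design uses on instance $i$. It is a stopping time for $W_i$, given the other motions and the external randomness. A displacement takes mean time one under $\PP_0$, so
\[
B:=\sum_i\E_0\tau_i
\]
is the expected number of runs under $\PP_0$, and is at most the cost of the design.

\begin{lemma}[Power requires large likelihood ratios]\label{lem:lr}
Suppose a design of finite cost detects $v$. If $\omega\le\frac12$ and $H\ge2$, then
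\[
\Gamma\le\omega\sum_iQ_{\tau_i}(x,H)+\xi+\sqrt\xi,\qquad\text{where }\xi=\omega^2Hx^2B .
\]
\end{lemma}

\begin{proof}
Define $\Lambda_i$ and $\rho_i$ from $W_i$ as in Section~\ref{sec:brownian}. On the Brownian segments used, the likelihood ratio of the alternative $x$ to $\PP_0$ is $L=\prod_i\{1+\omega(\Lambda_i(\tau_i)-1)\}$. Let $u\ge1-\alpha$ be the null probability of accepting, and let $(\log L)_-$ be the negative part of $\log L$. By Jensen's inequality,
\[
\beta\ge\E_0[L;\text{accept}]\ge u\exp\{-\E_0(\log L)_-/u\}.
\]
Hence $\E_0(\log L)_-\ge u\log(u/\beta)\ge\Gamma$.

Put $M_i=\Lambda_i(\tau_i\wedge\rho_i)$, $I_i=\ind\{\rho_i\le\tau_i\}$ and $y_i=M_i-1-HI_i$. Then $\Lambda_i(\tau_i)-1\ge y_i\ge-1$ and $|y_i|\le|M_i-1|$. Since $\log(1+y)\ge y-y^2$ for $y\ge-\frac12$,
\begin{equation}\label{eq:logL}
(\log L)_-\le\omega H\sum_iI_i+\omega^2\sum_i(M_i-1)^2+\omega\Bigl|\sum_i(M_i-1)\Bigr| .
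\end{equation}
For $0<M\le H$ we have $(M-1)^2\le2H(M-1-\log M)$. Optional stopping gives $\E_0M_i=1$ and $-\E_0\log M_i=\frac12x^2\E_0(\tau_i\wedge\rho_i)$. Therefore $\sum_i\E_0(M_i-1)^2\le Hx^2B$.

Along the sequence of runs, the stopped processes $\Lambda_i$ are bounded martingales. They are orthogonal, because each run changes only one of them. So $\E_0\{\sum_i(M_i-1)\}^2\le Hx^2B$ as well. Taking expectations in \eqref{eq:logL} completes the proof.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}(1) and (4)]
We may assume $B\le\Gamma\lambda/v$, since otherwise there is nothing to prove. Fix $H\ge e^2$ and let $\lambda\sqrt v\le|x|\le1/\lambda$. Uniformly on this range, $\omega=(1+o(1))v/x^2\to0$ and $\xi=O(1/\lambda)$. Lemma~\ref{lem:lr} gives
\[
\Gamma-o(1)\le\frac{v}{x^2}\sum_iQ_{\tau_i}(x,H).
\]
Integrate against $dx/|x|$, which gives the range mass $\lambda-4\log\lambda$, and apply Proposition~\ref{prop:ineq} to each $\tau_i$:
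\[
(\Gamma-o(1))\lambda\le(1+\eps_H)\,vB/\kappa .
\]
Letting $v\downarrow0$ and then $H\to\infty$ proves the bound in part~1.

For part~4, suppose an open-ended test of level $\alpha$ rejects after at most $r$ runs on average whenever $V_J=v$. Cut it off after $r/\beta$ runs. By Markov's inequality it has power $1-\beta$ against every alternative $x$. The argument above used only these alternatives and $\PP_0$, so $r\ge(1-o(1))\beta\kappa\Gamma\lambda/v$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(2)]
We may assume $B\le\Gamma\lambda^2/v$. Fix $\eps\in(0,\frac14)$, let $v^{1/2-\eps}\le x\le1/\lambda$, and take
\[
H=\frac{x^2}{v\lambda^3},\qquad n^*(x)=\frac{2\log H}{(1+\eps)^2x^2}.
\]
Then $H\ge v^{-2\eps}\lambda^{-3}$, and again $\xi=O(1/\lambda)$.

Let $Q(n)$ be the value of $Q_\tau(x,H)$ when $\tau$ is the time of the $n$-th displacement. The maximal inequality gives $Q(n)\le1$. Under $\PP_0$ the sign and the duration $t$ of a displacement are independent, and $\E_0e^{-s^2t/2}=1/\cosh s$. So each displacement multiplies $\E_0\Lambda^{1+\eps}$ by
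\[
\frac{\cosh((1+\eps)x)}{\cosh(\sqrt{1+\eps}\,x)}\le e^{\eps(1+\eps)x^2/2},
\]
where we used $\tanh s\le s$. The function $f(u)=u^{1+\eps}-1-(1+\eps)(u-1)$ is convex and non-negative, and $f(H)\ge H^{1+\eps}/2$ for small $v$. Doob's inequality for $f(\Lambda)$ gives
\[
Q(n)\le2H^{-\eps}\bigl(e^{\eps(1+\eps)nx^2/2}-1\bigr).
\]
The right side is convex in $n$ and vanishes at $0$. For $n\le n^*(x)$ and small $v$ it is therefore at most
\[
2H^{-\eps^2/(1+\eps)}\,n/n^*(x)\le H^{-\eps^2/2}nx^2 .
\]

In a fixed design the total number $n_i$ of runs on instance $i$ is independent of $W_i$. So instances with $n_i\le n^*(x)$ contribute at most $\omega x^2BH^{-\eps^2/2}=o(1)$ to the bound of Lemma~\ref{lem:lr}. With $\mathcal N(u)=\E\,\#\{i:n_i>u\}$, we obtain, uniformly in $x$,
\[
\mathcal N(n^*(x))\ge(\Gamma-o(1))\,x^2/v .
\]
Finally $B=\int_0^\infty\mathcal N(u)\,du$ and $-dn^*/dx=4(\log H-1)/\{(1+\eps)^2x^3\}>0$, so
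\[
B\ge\frac{\Gamma-o(1)}{(1+\eps)^2v}\int_{v^{1/2-\eps}}^{1/\lambda}4(\log H-1)\frac{dx}{x}
=\frac{1-4\eps^2-o(1)}{(1+\eps)^2}\,\frac{\Gamma\lambda^2}{v}.
\]
Let $\eps\downarrow0$.
\end{proof}

\section{Designs that attain the bounds}\label{sec:upper}

\paragraph{A reduction.} To bound the least cost in a class by $(1+o(1))\Gamma G(v)$, it suffices to construct, for every small $\eps>0$ and every $A>0$, designs in that class which, as $v\downarrow0$:
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(a)] have level at most $2\eps$;
\item[(b)] accept with probability at most $e^{-(1-4\eps)A}+o(1)$, uniformly over $V_j\ge v$;
\item[(c)] never use more than $(1+C_0\eps+o(1))AG(v)$ runs, with $C_0$ absolute.
\end{itemize}
Indeed, take $A=(1-5\eps)^{-1}\log\{(1-\alpha+2\eps)/\beta\}$. With probability $\alpha-2\eps$ reject without any runs, and otherwise use the design. For small $v$ this detects $v$, and $(1-\alpha+2\eps)A\to\Gamma$ as $\eps\downarrow0$. Below, implied constants may depend on $\eps$, $A$ and $b$, but not on $v$ or the population.

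\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(2)]
Put $\gamma=1+\eps$ and $\delta_k=\gamma^{-k}$, and let $K$ be the least integer with $\delta_K^2\le\eps v$. For $k=1,\dots,K$ set
\[
N_k=\lceil A(\delta_{k-1}^2-\delta_k^2)/v\rceil,\qquad h_k=\log(\lambda^2N_k),\qquad m_k=\lceil\gamma^2h_k/\delta_k^2\rceil .
\]
Run both versions of $N_k$ new instances $m_k$ times. Flag an instance if the difference $\hat\theta$ of its success rates at $j$ has $|\hat\theta|\ge\delta_k/\gamma$, and reject if any instance is flagged. By Hoeffding's inequality, each tail of $\hat\theta-\theta$ beyond $u$ has probability at most $e^{-m_ku^2}$. The level is thus at most $2K/\lambda^2\to0$, which gives (a).

An instance of group $k$ with $|\theta|\ge\delta_k$ is missed with probability at most $e^{-\eps^2h_k}\le\lambda^{-2\eps^2}$. By telescoping, $\sum_{k:\,\delta_k\le|\theta|}N_k\ge A(\theta^2-\eps v)/v$. So if $V_j\ge v$, the expected number of flags is at least $(1-\eps-o(1))A$. Flags are independent, and (b) follows.

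For (c), note that $K=\lambda/\log\gamma^2+O(1)$ and $h_k=\lambda-k\log\gamma^2+O(\log\lambda)$. The number of runs is
\[
2\sum_kN_km_k=\frac{2A\gamma^2(\gamma^2-1)}{v}\sum_kh_k+O(\lambda/v)
=(1+o(1))\,\frac{\gamma^2(\gamma^2-1)}{\log\gamma^2}\,\frac{A\lambda^2}{v}.\qedhere
\]
\end{proof}

The sequential design screens instances with the square-root rule and sends the survivors to the ladder. The next lemma, proved in Appendix~\ref{app}, carries the rule over to runs. One unit of Brownian time corresponds to $m$ runs of each version.

\begin{lemma}[The screen at scale $m$]\label{lem:screen}
Assume A0$^+$, and fix $b>1$, $\eps\in(0,\frac12)$ and $0<x_0<1<x_1$. There are $\eta>0$, $m_0\ge2$ and $C$ such that, for every integer $m\ge m_0$ and every $a\in(0,\frac12]$, some procedure on one instance has the following properties. Given the instance, and with $x=\theta\sqrt{2m}$:
\begin{enumerate}
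\item it never uses more than $Cm\log(1/a)$ runs, and flags with probability at most $a$ if $\theta=0$;
\item if $|x|\le\eta$, it uses at most $2m(1+\eps)\E_0\tau_b$ runs on average;
\item if $x_0\le|x|\le x_1$, it flags with probability at least $(1-2\eps)\psi(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(1)]
Fix $b>1$ and take $J=\{j\}$. We verify (a)--(c) with $G=\kappa_b\lambda/v$, and the result follows as $b\downarrow1$. With $\sigma$ from Proposition~\ref{prop:root}, choose $x_0<1<x_1$ so that
\begin{equation}\label{eq:trunc}
\int_{2/x_1^2}^{1/x_0^2}\Pr(\sigma>s)\,ds\ge(1-\eps)\E\sigma .
\end{equation}
Take $\eta$ and $m_0$ from Lemma~\ref{lem:screen}, and put $m_1=\lceil x_1^2/(2\eps v)\rceil$ and $\delta_0=x_0/\sqrt{2m_0}$.

\emph{The design.} It has two phases and rejects if either produces a flag. The first is the test of Theorem~\ref{thm:main}(4) at level $\eps$, cut off after $\lambda^{3/4}/v$ runs. The second uses independent Poisson numbers of new instances.
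\begin{itemize}\setlength{\itemsep}{0pt}
\item For each $m=m_0,\dots,m_1$, a number with mean $\nu_m=A/\{2v\,m(m-1)\E\sigma\}$ go to the screen at scale $m$, with $a=vm/\lambda^2$.
\item A number with mean $A/v$ go to the ladder with parameters $\delta_0$, $\eps$ and $a=v/\lambda^2$.
\end{itemize}
The second phase is cut off after $(1+2\eps)AG$ runs. So (c) holds.

\emph{Level.} If $V_j=0$, the expected number of flags in the second phase is at most $\sum_m\nu_mvm/\lambda^2+A/\lambda^2=O(1/\lambda)$. This gives (a).

\emph{Large violations.} If $V_j\ge v\sqrt\lambda$, the uncut first phase rejects after $O(\sqrt\lambda/v)$ runs on average. So it rejects before its cut-off with probability $1-O(\lambda^{-1/4})$. From now on let $v\le V_j\le v\sqrt\lambda$, and consider the second phase without its cut-off.

\emph{Flags.} Suppose $\eps v\le\theta^2\le\delta_0^2$. The integers $m$ with $x_0^2\le2m\theta^2\le x_1^2$ all lie in $[m_0,m_1]$, and their intervals $[1/m,1/(m-1)]$ cover $[4\theta^2/x_1^2,\,2\theta^2/x_0^2]$. For $u$ in the interval of $m$ we have $\psi(\theta\sqrt{2m})=\Pr(2\theta^2\sigma>1/m)\ge\Pr(2\theta^2\sigma>u)$. Summing over these $m$ and using \eqref{eq:trunc},
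\[
\sum_m\frac{\psi(\theta\sqrt{2m})}{m(m-1)}\ge\int_{4\theta^2/x_1^2}^{2\theta^2/x_0^2}\Pr(2\theta^2\sigma>u)\,du\ge2\theta^2(1-\eps)\E\sigma .
\]
So the flag probabilities of such an instance, summed over groups with the Poisson means as weights, total at least $(1-3\eps)A\theta^2/v$. For $|\theta|>\delta_0$ the ladder group alone gives this bound. Averaging over the population, the number of flags is Poisson with mean at least
\[
(1-3\eps)\frac Av\,\E[\theta^2;\theta^2\ge\eps v]\ge(1-4\eps)A .
\]

\emph{The cut-off is rarely reached.} By Lemma~\ref{lem:screen}(2) and Proposition~\ref{prop:root}, screened instances with $|\theta|\sqrt{2m}\le\eta$ use on average at most
\[
\sum_m\nu_m\,2m(1+\eps)\E_0\tau_b\le(1+\eps)\frac{A\kappa_b}{v}\sum_{m=m_0}^{m_1}\frac1{m-1}=(1+\eps+o(1))AG
\]
runs in total. An instance at scale $m$ fails this condition with probability at most $2mV_j/\eta^2$. By Lemma~\ref{lem:screen}(1), such instances use on average at most
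\[
\sum_m\nu_m\frac{2mV_j}{\eta^2}\,Cm\log\frac{\lambda^2}{vm}
=O\Bigl(\frac{V_j}{v}\sum_{m\le m_1}\log\frac{\lambda^2}{vm}\Bigr)
=O\Bigl(\frac{\sqrt\lambda\log\lambda}{v}\Bigr)=o(G)
\]
runs. By Lemma~\ref{lem:ladder}, the ladder group uses $O(v^{-1}(1+V_j\lambda))=o(G)$ runs on average.

No single instance uses more than $O(v^{-1}\log\lambda)=o(G)$ runs. The total is compound Poisson, so its variance is at most this maximum times its mean, which is $o(G^2)$. By Chebyshev's inequality the cut-off is reached with probability $o(1)$. Together with the count of flags, this proves (b).
\end{proof}

\section{Discussion and limitations}

\paragraph{What the logarithms mean.} Effects of any size between $\sqrt v$ and $1$ can produce $V_j=v$, and Proposition~\ref{prop:ineq} limits how far effort spent on one size can serve the others. This is the first logarithm. A fixed design pays the second because every instance must receive enough runs to stand out among all the others, whereas a sequential design spends those runs only on survivors. Knowing that longer tasks can only be harder removes neither logarithm. The lower bound for fixed designs uses only $x>0$, and restricting the sequential bound to $x>0$ halves it.

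\paragraph{For evaluation designers.} The quantity $(W_t^2-t)/t^2$ is unbiased for $x^2$. It is the Brownian counterpart of one instance's term in Zhao's estimator of $V_j$. As $b\downarrow1$, the optimal rule therefore says to keep running an instance while its own estimated squared effect is positive. The first look should come at widely varying numbers of runs, with equal total effort on each scale. The outright rejection in Section~\ref{sec:upper} serves only to obtain the exact dependence on $\alpha$. Without it the designs have a deterministic cap on the number of runs, with $\log(1/\beta)$ in place of $\Gamma$.

\paragraph{Limitations.}
(i) The constants are limits as $v\downarrow0$, and our error terms decay slowly. We make no claim about savings at the effect sizes in Zhao's experiments.
(ii) The sharp constants are for one checkpoint under A0$^+$. For several checkpoints, or under A0 alone, we determine only the order.
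(iii) Independence within a version and across instances is still assumed, and new instances must be freely available.
(iv) Every run has unit cost, and sequential designs are not charged for the number of batches.
(v) We strengthen the paired parts of Zhao's theorem and do not treat its unpaired parts.

\begin{thebibliography}{99}\small
\bibitem[Breiman(1967)]{breiman} L.~Breiman. First exit times from a square root boundary. In \emph{Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability}, volume~2, 1967.
\bibitem[Chandrasekaran and Karp(2014)]{ck} K.~Chandrasekaran and R.~Karp. Finding a most biased coin with fewest flips. In \emph{Conference on Learning Theory}, 2014.
\bibitem[Davis(1976)]{davis} B.~Davis. On the $L^p$ norms of stochastic integrals and other martingales. \emph{Duke Mathematical Journal}, 43, 1976.
\bibitem[Goldreich(2017)]{goldreich} O.~Goldreich. \emph{Introduction to Property Testing}. Cambridge University Press, 2017.
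\bibitem[Jamieson et~al.(2016)]{jhr} K.~Jamieson, D.~Haas, and B.~Recht. The power of adaptivity in identifying statistical alternatives. In \emph{Advances in Neural Information Processing Systems}, 2016.
\bibitem[Kania et~al.(2025)]{kania} L.~Kania, L.~Wasserman, and S.~Balakrishnan. Testing random effects for binomial data. arXiv:2504.13977, 2025.
\bibitem[Lerche(1986)]{lerche} H.~R. Lerche. An optimal property of the repeated significance test. \emph{Proceedings of the National Academy of Sciences}, 83, 1986.
\bibitem[Malloy et~al.(2013)]{malloy} M.~Malloy, G.~Tang, and R.~Nowak. The sample complexity of search over multiple populations. \emph{IEEE Transactions on Information Theory}, 59, 2013.
\bibitem[Massart(1990)]{massart} P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18, 1990.
\bibitem[Zhao(2026)]{zhao} R.~Zhao. Within-task hazards of AI agents: what time-horizon curves, repeated runs and step-level outcomes can identify. arXiv:2611.32415, 2026.
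\end{thebibliography}

\appendix
\section{Remaining proofs}\label{app}

A \emph{pair} is one run of each version of an instance, and $D\in\{-1,0,1\}$ is the difference of their success indicators at $j$. Write $p=P_i(j\mid c)$ and $q=P_i(j\mid c')$. Under A0$^+$, given the instance, successive differences are independent with mean $\theta=p-q$ and variance $s^2=p(1-p)+q(1-q)\le\frac12$.

\paragraph{Proof of Lemma~\ref{lem:screen}.} Choose an integer $T\ge2$ with $C_\eps/(Tx_0^2)\le\eps/2$, where $C_\eps$ is the constant of Lemma~\ref{lem:ladder}. Use $\lceil\sqrt m\rceil$ pairs to form the plug-in estimate $\hat s^2\le\frac12$. To each later difference add an independent $N(0,\frac12-\hat s^2)$ variable, call the results $\tilde D_1,\tilde D_2,\dots$, and put
\[
W^{(m)}_t=\sqrt{2/m}\sum_{r\le mt}\tilde D_r .
\]
Drop the instance at the first multiple $t$ of $1/m$ in $[1,T]$ with $|W^{(m)}_t|<b\sqrt t$. If there is none, the instance \emph{survives}, and we apply the ladder to new runs with $J=\{j\}$ and parameters $\delta=x_0/\sqrt{2m}$, $\eps$ and $a$. Property~1 follows from Lemma~\ref{lem:ladder}.

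Take any sequence $m\to\infty$, with instances such that $\theta\sqrt{2m}\to x\in\R$. Then $\hat s^2-s^2\to0$ in probability. Given $\hat s^2$, the $\tilde D_r$ are independent and identically distributed, with mean $\theta$, variance $\frac12+s^2-\hat s^2$ and bounded fourth moment. By Donsker's theorem for triangular arrays, $W^{(m)}$ converges in law on $[0,T]$ to Brownian motion with drift $x$. By Skorokhod's representation we may take the convergence to be uniform, almost surely.

Suppose $x=0$, and let $t_m$ be the time of dropping, or $T$ for a survivor. If $|W_t|<b\sqrt t$ at some $t\in[1,T)$, then for large $m$ the same holds for $W^{(m)}$ at a neighbouring grid point. Hence $\limsup t_m\le\tau_b\wedge T$, and for large $m$ the instance does not survive if $\tau_b<T$. By Fatou's lemma for bounded variables,
\[
\limsup\E t_m\le\E_0\tau_b,\qquad\limsup\Pr(\text{survive})\le\PP_0(\tau_b\ge T)\le\E_0\tau_b/T .
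\]
Eventually $|\theta|\le\delta/2$, so a survivor uses at most $2mC_\eps/x_0^2$ further runs on average. The mean number of runs divided by $2m$ thus has upper limit at most $(1+\eps/2)\E_0\tau_b$. If property~2 failed for every choice of $\eta$ and $m_0$, there would be a sequence with $x=0$ contradicting this.

For property~3, let $\psi_T(x)\ge\psi(x)$ be the $\PP_x$-probability that $|W_t|>b\sqrt t$ throughout $[1,T]$. It is positive, and continuous in $x$ by the Cameron--Martin formula. The event is open in the uniform norm, so $\liminf\Pr(\text{survive})\ge\psi_T(x)$ along every sequence as above. By compactness, for all large $m$ every instance with $x_0\le|\theta|\sqrt{2m}\le x_1$ survives with probability at least $(1-\eps)\psi_T(\theta\sqrt{2m})$. Such an instance has $|\theta|\ge\delta$, so the ladder then flags it with probability at least $1-\eps$. \qed

\paragraph{Proof of Theorem~\ref{thm:main}(3).} For the lower bound we compare $\PP_0$ with two populations of simple instances, both with $V_j=v$. In the first, the effect is $1$ with probability $v$ and $0$ otherwise. The data are within total variation $Nv$ of their law under $\PP_0$, so $Nv\ge1-\alpha-\beta$. In the second, the effect is $\pm\sqrt v$ with equal probabilities. The $\chi^2$ divergence from $\PP_0$ satisfies
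\[
1+\chi^2=\Bigl\{\tfrac12(1+v)^{2n}+\tfrac12(1-v)^{2n}\Bigr\}^N\le\cosh(2nv)^N\le e^{2Nn^2v^2}.
\]
Since $1-\alpha-\beta\le\frac12\sqrt{\chi^2}$, the quantity $Nn^2v^2$ is bounded below by a positive constant. Multiplying the two bounds shows that $(Nn)^2v^3$ is too.

For the upper bound take $n=\lceil v^{-1/2}\rceil+1$ and $N=\lceil C/v\rceil$. Let $U$ be the average over instances of $\sum_{r\ne r'}D_rD_{r'}/\{n(n-1)\}$. Given the instance, this term has mean $\theta^2$ and variance
\[
\frac{4\theta^2s^2}{n}+\frac{2s^4}{n(n-1)}\le\theta^2+v .
\]
The variance of $\theta^2$ is at most $V_j$, so $U$ has mean $V_j$ and variance at most $(2V_j+v)v/C$. Reject if $U>v/2$. By Chebyshev's inequality the error probability is at most $4/C$ when $V_j=0$ and at most $12/C$ when $V_j\ge v$. With $C=\max(4/\alpha,12/\beta)$ the design detects $v$ and uses $2Nn=O(v^{-3/2})$ runs. \qed

\end{document}
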